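# ON THE PRICE OF REPAIRING BAYES ESTIMATES IN THE DISCRETE CASE

Claude

*Autonomous unpublished manuscript*

An unknown probability on the positive integers is to be estimated from a sample. There is a countable mixture of Dirichlet priors which spoils every prior having it as a component. For a residual set of sampling distributions, and along a sequence of sample sizes, the Bayes estimates are off by at least a multiple of $\sqrt{(\log\log n)/n}$ with probability tending to one. No prior does more lasting harm. Any prior can be mixed with an arbitrarily small amount of a suitable second prior so that, for all data, the posterior mean squared Euclidean distance to the empirical distribution is at most $(1+o(1))(\log\log n)/n$. The constant is best possible. The optimal order is also found for each seminorm defined by a uniformly bounded class of functions, the second prior depending on the class.

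## 1. Introduction.

Freedman and Diaconis (1983) showed that a consistent prior can be made inconsistent by mixing in a point mass, and that a countable mixture of Dirichlet priors can be inconsistent. This paper determines how much of the damage can be made permanent, in the sense that no further mixing will undo it. Inconsistency can always be undone. A factor $\sqrt{\log\log n}$ in the error cannot always be, and this is the worst that can happen. Notation and background come first.

Let $\Lambda$ be the set of probabilities on the positive integers $I$. Its weak topology is given by the complete $\ell_1$ metric, and also by the Euclidean norm $|v|=(\sum_i v(i)^2)^{1/2}$. A subset is *residual* if it includes a countable intersection of dense open sets. Write $\lambda(f)=\sum_i f(i)\lambda(i)$. For a string of data $x=(x_1,\dots,x_n)$, let $d_n$ be the empirical distribution and $\lambda^\infty(x)=\prod_k\lambda(x_k)$. A prior $\mu$ on $\Lambda$ has marginal and posterior

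$$P_\mu(x)=\int\lambda^\infty(x)\,\mu(d\lambda),\qquad \mu^{(n)}(d\lambda)=\lambda^\infty(x)\,\mu(d\lambda)/P_\mu(x).$$

The Bayes estimate $\hat\theta_n$ is the mean of $\mu^{(n)}$. The prior is *consistent* if, for every $\theta\in\Lambda$, the posterior converges weakly to point mass at $\theta$ almost surely when the data are sampled from $\theta$. The Dirichlet prior with parameter measure $\alpha$ is $D(\alpha)$; the measure may vanish at some integers. Say that $\mu$ *contains* $\rho$ if $\mu\ge c\rho$ for some $c>0$. Throughout, $C$ is an absolute constant which may change from line to line, and

$$\delta_n=\sqrt{(2\log\log n)/n}\qquad(n\ge3).$$

Doob (1949) proved consistency at $\mu$-almost every $\theta$. Freedman (1963, 1965) introduced priors which are consistent everywhere, and showed that such priors are exceptional in the sense of category. Along with their counterexamples, Freedman and Diaconis (1983) proved that a mixture of Dirichlet priors whose parameters have mass at most $M$ satisfies, for all data,

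$$\int|\lambda-d_n|^2\mu^{(n)}(d\lambda)\le\frac2{1+n}+\frac{8M^2}{M^2+n^2}.\tag{1}$$

Diaconis and Freedman (1990) obtained bounds for all data under a positivity condition on the prior, but with $I$ finite. The conditions of Schwartz (1965) and of Ghosal, Ghosh and van der Vaart (2000) require prior mass in Kullback–Leibler neighborhoods of $\theta$, and so leave out the sampling distributions in the 1983 examples. Linero (2026) treats Dirichlet mixtures with unbounded mass for continuous data. None of these results says what accuracy is possible, for all $\theta$, when one component of the prior is prescribed arbitrarily.

The first result is a lower bound. Let $\phi_1,\phi_2,\dots$ be strictly positive probabilities, dense in $\Lambda$. Put

$$\rho^*=\sum_{j=1}^\infty\frac{D(M_j\phi_j)}{j(j+1)},\qquad M_j=\exp(e^j).$$

**PROPOSITION 1.** *Let $\mu$ be any prior containing $\rho^*$, and let $f$ be a bounded, nonconstant function on $I$. For a residual set of $\theta$, and all $0<\eta<1$,*

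$$\limsup_{n\to\infty}\ \theta^\infty\Big\{|\hat\theta_n(f)-\theta(f)|>(1-\eta)\,\delta_n\sqrt{\operatorname{Var}_\theta f}\Big\}=1.\tag{2}$$

Each Dirichlet prior in the mixture estimates every $\theta$ at rate $n^{-1/2}$. Yet a Bayesian who gives any weight to $\rho^*$ loses that rate even for the single number $\theta(1)$, however the remaining weight is spent. Unlike the fluctuations in the usual law of the iterated logarithm, the errors in (2) occur at nonrandom times, with probability near one.

The next result shows that no prior is worse than $\rho^*$. Given $0<\varepsilon<1$, put

$$L_n=\log\big[6J(\log J)^2/\varepsilon\big],\qquad J=4+\lceil\log_2n\rceil.$$

Thus $L_n>3$, and $L_n\sim\log\log n$ for fixed $\varepsilon$.

**PROPOSITION 2.** *Let $\rho$ be any prior and $0<\varepsilon<1$. There is a mixture $\nu$ of Dirichlet priors such that $\mu=(1-\varepsilon)\rho+\varepsilon\nu$ gives every string positive probability and satisfies, for all $n$ and all data,*

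$$\int|\lambda-d_n|^2\mu^{(n)}(d\lambda)\le\frac{L_n+3\sqrt{L_n}+1}{n}.\tag{3}$$

*In particular, $\mu$ is consistent. For $\rho=\rho^*$, no choice of $\nu$ allows the right side to be replaced, for all large $n$, by $c(\log\log n)/n$ with $c<1$.*

So (1) extends, at the price of an iterated logarithm, to a set of priors which is dense in variation distance. The mixture $\nu$ need not be countable.

The Euclidean norm plays no special role. Let $\mathcal F$ be any nonempty class of functions from $I$ to $[0,1]$, and define

$$\|v\|=\sup_{f\in\mathcal F}|v(f)|,\qquad\sigma(\lambda)^2=\sup_{f\in\mathcal F}\operatorname{Var}_\lambda f,\qquad r_n(\lambda)=E_\lambda\|d_n-\lambda\|.$$

**PROPOSITION 3.** *Given $\rho$, $\varepsilon$ and $\mathcal F$, the prior $\nu$ in Proposition 2 can be chosen so that also, for all $n$, all data and all $0<\eta\le1$,*

$$\int\|\lambda-d_n\|\,\mu^{(n)}(d\lambda)\le(\bar\sigma_n+\eta)\sqrt{\frac{2L_n}n}+\frac C{\eta^2}\Big(\bar r_n+\frac1{\sqrt n}+\frac{L_n}n\Big).\tag{4}$$

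*Here $\bar\sigma_n^2$ and $\bar r_n$ are the posterior means of $\sigma(\lambda)^2$ and $r_n(\lambda)$.*

To compare the upper and lower bounds, let

$$R_n(\theta)=E_\theta\int\|\lambda-\theta\|\,\mu^{(n)}(d\lambda),\qquad r_n=\sup_\lambda r_n(\lambda).$$

**COROLLARY.** (a) *For the prior $\mu$ of Proposition 3, $\sup_\theta R_n(\theta)\le C(r_n+\sqrt{L_n/n})$. If $r_n=o(\delta_n)$, then $\limsup R_n(\theta)/\delta_n\le\sigma(\theta)$ for every $\theta$.*

(b) *For any prior containing $\rho^*$, $\sup_\theta R_n(\theta)\ge r_n/4$ for all $n$, and $\limsup R_n(\theta)/\delta_n\ge\sigma(\theta)$ for a residual set of $\theta$.*

Thus, when $r_n$ is at least of order $\delta_n$, every prior can be repaired to attain the minimax rate. When $r_n=o(\delta_n)$, as for the Kolmogorov distance or any Vapnik–Chervonenkis class of sets, the worst-case price of repair is exactly $\sigma(\theta)\delta_n$. For variation distance $r_n$ does not tend to zero, and Section 6 gives a rate depending on $\theta$.

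Several ideas are borrowed. It is familiar that favoring a special parameter value inflates the risk nearby; see Yang (2005). Iterated logarithms enter model selection in Hannan and Quinn (1979) and van der Pas and Grünwald (2018). The mixing of alternatives over scales follows Robbins (1970), and normal perturbations of log probabilities were used by Leonard (1973). The repair is the resolvent of a Markov kernel. It yields a prior which passes its own tests, in the spirit of the neutral measures of Levin (1976). Propositions 1 and 2 are elementary. Proposition 3 rests on theorems of Talagrand (2021) and of Park and Pham (2024), stated in Section 5. They are used to show that a large value of $\|d_n-\lambda\|$ is always detected by a Bayes factor.

## 2. Some estimates.

In this section $x$ has length $n$ and $\lambda^\infty(x)>0$. Write $v=d_n-\lambda$ and $n_i=nd_n(i)$. The first lemma says that a Dirichlet prior of large mass predicts nearly as well as its mean.

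**LEMMA 1.** *For $M>0$,*

$$\frac{P_{D(M\lambda)}(x)}{\lambda^\infty(x)}=\prod_i\prod_{k=0}^{n_i-1}\Big(1+\frac k{M\lambda(i)}\Big)\bigg/\prod_{k=0}^{n-1}\Big(1+\frac kM\Big).$$

*If $n^2\le M$, this ratio is at least $\frac12$.*

PROOF. The identity is the formula for Dirichlet moments. The numerator is at least 1, and the denominator is at most $\exp(n^2/2M)$. □

If $\lambda(e^g)<\infty$, the *tilt* of $\lambda$ by $g$ is $\lambda_g(i)=\lambda(i)e^{g(i)}/\lambda(e^g)$. For bounded $g$, put $\kappa(a)=\log\lambda(e^{a(g-\lambda(g))})$. Then

$$\log\frac{\lambda_{ag}^\infty(x)}{\lambda^\infty(x)}=n\,[a\,v(g)-\kappa(a)].\tag{5}$$

**LEMMA 2.** *Suppose $g$ takes values in an interval of length $b$. Let $s^2=\operatorname{Var}_\lambda g$ and $a\ge0$. Then*

(i) $\kappa(a)\le a^2b^2/8$;

(ii) $|\kappa(a)-a^2s^2/2|\le a^3b^3/24$ *and* $|\kappa'(a)-as^2|\le a^2b^3/8$;

(iii) $\kappa(a)\le a^2s^2$ *if* $ab\le1$.

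PROOF. We have $\kappa(0)=\kappa'(0)=0$. The derivatives $\kappa''(a)$ and $\kappa'''(a)$ are the second and third central moments of $g$ under $\lambda_{ag}$. They are bounded in absolute value by $b^2/4$ and $b^3/4$, which gives (i) and (ii). For (iii), use $e^y\le1+y+y^2$ for $|y|\le1$. □

A *kernel* $K$ assigns a prior $K(\lambda)$ to each $\lambda\in\Lambda$, measurably. Think of $K(\lambda)$ as an alternative to the hypothesis $\lambda$. The Bayes factor against $\lambda$ is

$$B_K(\lambda,x)=P_{K(\lambda)}(x)/\lambda^\infty(x).$$

The next lemma gives an alternative which detects Euclidean deviations, with no dependence on dimension.

**LEMMA 3.** *Let $Z(1),Z(2),\dots$ be independent and normal, with mean $0$ and variance $t>0$. Let $K(\lambda)$ be the law of $\lambda_Z$. With $s=nt$,*

$$\log B_K(\lambda,x)\ge\frac s{s+2}\,n|v|^2-\frac s2.$$

PROOF. The tilt exists almost surely, since $E\lambda(e^Z)=e^{t/2}$. By definition,

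$$B_K(\lambda,x)=E\exp\{n[d_n(Z)-\log\lambda(e^Z)]\}.$$

Let $h=av$ with $a>0$, regarded as a square-summable function on $I$. Shifting $Z$ by $h$, by the Cameron–Martin formula,

$$B_K(\lambda,x)=E\exp\Big\{n[d_n(Z+h)-\log\lambda(e^{Z+h})]-\frac1t\sum_ih(i)Z(i)-\frac{|h|^2}{2t}\Big\}.$$

By Jensen's inequality, $E\log\lambda(e^{Z+h})\le\log\lambda(e^h)+t/2$. A second use of that inequality gives

$$\log B_K(\lambda,x)\ge n[d_n(h)-\log\lambda(e^h)]-\frac s2-\frac{|h|^2}{2t}.$$

Any two values of $h$ differ by at most $\sqrt2\,|h|$. So $\log\lambda(e^h)\le\lambda(h)+|h|^2/4$ by Lemma 2(i), and

$$\log B_K(\lambda,x)\ge n|v|^2\Big(a-\frac{a^2}4-\frac{a^2}{2s}\Big)-\frac s2.$$

Take $a=2s/(s+2)$. □

## 3. The first construction.

This section proves Proposition 1. The $j$th component of $\rho^*$ acts like a point mass at $\phi_j$ over roughly $e^j$ scales of distance. On one of these scales $\mu$ must have very little mass, and the sampling distribution will be put there.

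Suppose $\mu\ge c\rho^*$. Without loss, $0\le f\le1$. Fix $0<\eta<1$, a number $\gamma$ with $1-\eta<\gamma<1$, and a strictly positive $\phi\in\Lambda$. Let $j\to\infty$ along a subsequence on which $\phi_j\to\phi$. Then $s_j^2=\operatorname{Var}_{\phi_j}f$ tends to $\operatorname{Var}_\phi f>0$.

*The sample size.* Consider the integers $n=j^{2k}$, with $k$ an integer, for which $e^j/4\le\log n\le e^j/2$. For large $j$ there are at least $e^j/j$ of them. The corresponding sets

$$\{\lambda:1<\sqrt n\,|\lambda(f)-\phi_j(f)|\le j\}$$

are disjoint. So one such $n=n(j)$ can be chosen with

$$\mu\{1<z\le j\}\le je^{-j},\qquad\text{where }z(\lambda)=\sqrt n\,|\lambda(f)-\phi_j(f)|.\tag{6}$$

Note that $\log\log n\le j$ and $n^2\le M_j$. By Lemma 1, for every string of length $n$,

$$P_\mu(x)\ge\frac c{4j^2}\,\phi_j^\infty(x).\tag{7}$$

*The sampling distribution.* Let $\theta_j$ be the tilt of $\phi_j$ by $af$, where $a=\gamma s_j^{-1}\sqrt{2j/n}$. Since $n\ge\exp(e^j/4)$, we have $a\to0$ and $\theta_j\to\phi$. By Lemma 2(ii),

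$$\sqrt n\,[\theta_j(f)-\phi_j(f)]=\gamma s_j\sqrt{2j}+o(1),\qquad n\kappa(a)=\gamma^2j+o(1).\tag{8}$$

Let $\Omega$ be the set of strings of length $n$ with $\sqrt n\,|d_n(f)-\theta_j(f)|\le j^{1/4}$. Chebyshev's inequality shows that $\theta_j^\infty(\Omega)\to1$. For large $j$ and all $x\in\Omega$, (5) and (8) give

$$\log\frac{\theta_j^\infty(x)}{\phi_j^\infty(x)}=\gamma^2j+O(j^{3/4})\le\gamma j,\qquad\sqrt n\,|d_n(f)-\phi_j(f)|\le\frac j2.\tag{9}$$

If $z(\lambda)>j$, the second inequality forces $\sqrt n\,|d_n(f)-\lambda(f)|\ge z(\lambda)/2$ on $\Omega$. By Hoeffding's inequality,

$$z(\lambda)\,\lambda^\infty(\Omega)\le2z(\lambda)e^{-z(\lambda)^2/2}\le2je^{-j^2/2}.\tag{10}$$

*The posterior.* Use (7) and (9), and then (6) and (10):

$$\begin{aligned}E_{\theta_j}\Big[1_\Omega\int_{z>1}z\,d\mu^{(n)}\Big]&=\sum_{x\in\Omega}\frac{\theta_j^\infty(x)}{P_\mu(x)}\int_{z>1}z(\lambda)\lambda^\infty(x)\,\mu(d\lambda)\\&\le\frac{4j^2}c\,e^{\gamma j}\int_{z>1}z(\lambda)\lambda^\infty(\Omega)\,\mu(d\lambda)\\&\le\frac{4j^2}c\,e^{\gamma j}\big(j^2e^{-j}+2je^{-j^2/2}\big)\to0.\end{aligned}$$

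With $\theta_j^\infty$-probability tending to one, therefore,

$$\sqrt n\,|\hat\theta_n(f)-\phi_j(f)|\le\int z\,d\mu^{(n)}\le2.$$

In that case (8) gives, for large $j$,

$$\sqrt n\,|\hat\theta_n(f)-\theta_j(f)|\ge\gamma s_j\sqrt{2j}-3>(1-\eta)\sqrt{2(\operatorname{Var}_{\theta_j}f)\log\log n}.$$

*Category.* Let $p_{n,\eta}(\theta)$ be the probability in (2). It is the sum over $x$ of $\theta^\infty(x)$ times the indicator of an open set of $\theta$'s, so it is lower semicontinuous. Hence, for $m\ge3$, the set

$$U_m=\bigcup_{n\ge m}\{\theta:p_{n,1/m}(\theta)>1-1/m\}$$

is open. The construction with $\eta=1/m$ puts $\theta_j$ in $U_m$ for large $j$. So the closure of $U_m$ includes every strictly positive $\phi$, and $U_m$ is dense. Finally, (2) holds on $\bigcap_mU_m$. □

## 4. The second construction.

The repaired prior may be described as follows. Choose $\lambda$ from $\rho$. With probability $1-\varepsilon$, keep it. Otherwise, replace it by one of its alternatives, and repeat. A Bayesian with this prior cannot put much posterior mass on hypotheses which the data reject.

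**LEMMA 4.** *For each $N=1,2,4,8,\dots$, let three kernels $K_{N,1},K_{N,2},K_{N,3}$ be given. Let $\rho$ be a prior and $0<\varepsilon<1$. There is a mixture $\nu$ of Dirichlet priors such that $\mu=(1-\varepsilon)\rho+\varepsilon\nu$ gives every string positive probability, and*

$$\int B_{K_{N,m}}(\lambda,x)\,\mu^{(n)}(d\lambda)\le e^{L_n}$$

*for $m=1,2,3$ and every string $x$ of length $n$ with $N/2<n\le N$.*

PROOF. For $j\ge0$ let $w_j=1/[(j+4)\log^2(j+4)]$. Then $w=\sum_jw_j\le1/\log3<1$. Fix a strictly positive finite measure $\alpha$ on $I$, and define the kernel

$$K(\lambda)=(1-w)D(\alpha)+\sum_{j\ge0}\frac{w_j}3\sum_{m=1}^3\int D(4^j\lambda')\,K_{2^j,m}(\lambda)(d\lambda').$$

In the usual notation for Markov chains, put

$$\mu=(1-\varepsilon)\sum_{k\ge0}\varepsilon^k\rho K^k,\qquad\nu=\mu K.$$

Then $\mu=(1-\varepsilon)\rho+\varepsilon\nu$, and $\nu$ is a mixture of Dirichlet priors. It contains $D(\alpha)$, so $P_\mu(x)>0$. If $N=2^j$ and $N/2<n\le N$, Lemma 1 gives

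$$P_\mu(x)\ge\varepsilon P_{\mu K}(x)\ge\frac{\varepsilon w_j}6\int P_{K_{N,m}(\lambda)}(x)\,\mu(d\lambda)\ge\frac{\varepsilon w_j}6\,P_\mu(x)\int B_{K_{N,m}}(\lambda,x)\,\mu^{(n)}(d\lambda).$$

It remains to note that $6/(\varepsilon w_j)=e^{L_n}$. □

PROOF OF PROPOSITION 2. Let $K_{N,1}$ be the kernel of Lemma 3 with $t=3\sqrt{L_N}/N$. The other two kernels are arbitrary for now. If $N/2<n\le N$, then $L_n=L_N$, and $s=nt$ lies between $\frac32\sqrt{L_n}$ and $3\sqrt{L_n}$. By Lemma 4 and Jensen's inequality, the posterior mean of $\log B_{K_{N,1}}$ is at most $L_n$. Lemma 3 now gives

$$n\int|\lambda-d_n|^2\mu^{(n)}(d\lambda)\le\Big(1+\frac2s\Big)\Big(L_n+\frac s2\Big)\le L_n+3\sqrt{L_n}+1.$$

This is (3). Consistency follows because $|d_n-\theta|\to0$ almost surely under $\theta^\infty$.

For the last assertion, let $f(1)=-f(2)=1/\sqrt2$, with $f=0$ elsewhere, so $|f|=1$. Residual sets are dense, so there are $\theta$ satisfying (2) with $\operatorname{Var}_\theta f$ as near $\frac12$ as desired. The left side of (3) is at least $|\hat\theta_n(f)-d_n(f)|^2$, while $d_n(f)-\theta(f)$ is of order $n^{-1/2}$ in probability. Given $c<1$, there are therefore arbitrarily long strings on which the left side exceeds $c(\log\log n)/n$. □

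## 5. Other norms.

The object of this section is to choose $K_{N,2}$ so that (4) holds. Two published results are needed. In both, $\lambda$ has finite support $A$, the $X_k$ are independent with law $\lambda$, and $N$ is a positive integer. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are those of $L_2(\lambda)$ and $L_\infty(\lambda)$.

For a set $T$ with a given norm, let

$$\gamma_p(T)=\inf\sup_{g\in T}\sum_{k\ge0}2^{k/p}\operatorname{diam}A_k(g).$$

The infimum is over nested sequences of partitions of $T$, with one cell at stage 0 and at most $2^{2^k}$ cells at stage $k$. The cell containing $g$ at stage $k$ is $A_k(g)$. The first result is Theorem 6.8.3 of Talagrand (2021); see Bednorz and Martynek (2022) for the method.

**THEOREM A.** *Let $\mathcal E$ be a finite class of functions on $A$ with $\lambda$-mean zero, and let $S=E\sup_{f\in\mathcal E}|\sum_{k\le N}f(X_k)|$. Then $\mathcal E\subset\mathcal E_1+\mathcal E_2$, where*

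$$\sqrt N\,\gamma_2(\mathcal E_1,\|\cdot\|_2)+\gamma_1(\mathcal E_1,\|\cdot\|_\infty)+E\sup_{h\in\mathcal E_2}\sum_{k\le N}|h(X_k)|\le CS.$$

A *multiset* is a function $G$ from $A$ to the nonnegative integers; its size is $\#G=\sum_iG(i)$. The second result is Theorem 3.1 of Park and Pham (2024), in the numbering of the arXiv version.

**THEOREM B.** *Let $\mathcal H$ be a class of nonnegative functions on $A$, with $S'=E\sup_{h\in\mathcal H}\sum_{k\le N}h(X_k)$ positive and finite. There is a family $\mathcal G$ of multisets such that*

$$\sum_{G\in\mathcal G}\prod_i\frac{(eN\lambda(i))^{G(i)}}{G(i)!}\le\frac12,$$

*and every multiset $Y$ with $\sup_{h\in\mathcal H}\sum_iY(i)h(i)\ge CS'$ satisfies $Y\ge G$ for some $G\in\mathcal G$.*

The main step is to turn these into a lower bound for a Bayes factor.

**LEMMA 5.** *Fix $N$, and let $\lambda$ have finite support $A$. There are finitely many probabilities $\lambda_m$ with support $A$, and weights $p_m>0$ with sum at most $\frac34$, having the following property. Suppose $x\in A^n$ with $N/2<n\le N$, and*

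$$\sum_mp_m\lambda_m^\infty(x)/\lambda^\infty(x)\le e^u,\qquad u\ge1.\tag{11}$$

*Then for all $0<\eta\le1$,*

$$\|d_n-\lambda\|\le(\sigma(\lambda)+\eta)\sqrt{\frac{2u}n}+\frac C{\eta^2}\Big(r_N(\lambda)+\frac1{\sqrt n}+\frac un\Big).\tag{12}$$

PROOF. Write $v=d_n-\lambda$. Replace $\mathcal F$ by a finite subclass which approximates it to within $1/N$, uniformly on $A$. This changes $\|v\|$ by at most $2/N$ and does not increase $\sigma(\lambda)$ or $r_N(\lambda)$.

Apply Theorem A to the functions $\bar f=\pm(f-\lambda(f))$, so $S=Nr_N(\lambda)$. Write each as $\bar f=g+h$, and discard unused members of $\mathcal E_1$ and $\mathcal E_2$. Take nearly optimal partitions for $\gamma_2$ and $\gamma_1$, form their common refinements, delay them by one stage, and pick a point in each cell. This produces sets $T_0,\dots,T_{k^*}$, with at most $2^{2^k}$ functions in $T_k$, and for each $g$ a chain $g_k\in T_k$ ending in $g_{k^*}=g$, such that

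$$\sum_{k=1}^{k^*}\Big(2^{k/2}\sqrt N\,\|g_k-g_{k-1}\|_2+2^k\|g_k-g_{k-1}\|_\infty\Big)\le CS.\tag{13}$$

Truncate all these functions to $[-1,1]$, and redefine $h=\bar f-g$. This preserves (13). Since $|\bar f|\le1$, it does not increase $|h|$. Thus

$$|h|\le2,\qquad E\sup_h\sum_{k\le N}|h(X_k)|\le CS,\qquad\lambda(|h|)\le CS/N.\tag{14}$$

There will be three groups of alternatives $\lambda_m$, each of total weight at most $\frac14$. None depends on $x$, $n$, $u$ or $\eta$. By (11), an alternative of weight $p$ has log likelihood ratio at most $u+\log(1/p)$.

In checking (12), assume $u\le\eta^2n$; otherwise $\|v\|\le1$ suffices. Put $\tau=\sqrt{2u/n}$. Let $k_0$ be the least $k\ge0$ with $2^k\ge\eta u$, or $k^*$ if that is smaller. So $2^{k_0}\le1+2\eta u$. The three groups handle the three terms in

$$\bar f=(g-g_{k_0})+g_{k_0}+h.$$

*The first group.* For $1\le k\le k^*$ and each nonzero $\Delta\in T_k-T_{k-1}$, give weight $\exp(-4\cdot2^k)$ to the tilt by $a\Delta$, where

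$$1/a=2^{-k/2}\sqrt N\,\|\Delta\|_2+2\|\Delta\|_\infty.$$

The total weight is at most $\sum_{k\ge1}\exp(-2\cdot2^k)<\frac14$. Lemma 2(iii) gives $n\kappa(a)\le2^k$, so $na\,v(\Delta)\le u+5\cdot2^k$ by (5). For $k>k_0$ this is at most $6\cdot2^k/\eta$. Divide by $na$, sum along the chain, and use (13):

$$v(g-g_{k_0})\le\frac{CS}{\eta N}.\tag{15}$$

*The second group.* For $0\le k\le k^*$, $g'\in T_k$ and $l=1,\dots,3N$, give weight $l^{-2}\exp(-4\cdot2^k)$ to the tilt by $lg'/\sqrt N$. The total weight is at most $(\pi^2/6)\sum_{k\ge0}\exp(-3\cdot2^k)<\frac14$. Put

$$s=\|g_{k_0}\|_2\le1,\qquad a_0=\frac\tau{s+\eta},\qquad l=\lceil a_0\sqrt N\rceil,\qquad a=\frac l{\sqrt N}.$$

Then $l\le3\sqrt u/\eta\le3N$, and $a_0\le a\le a_0+N^{-1/2}$. By (5) and Lemma 2(ii),

$$v(g_{k_0})\le\frac{u+8\eta u+4+2\log l}{na_0}+\frac{a_0s^2}2+\frac1{2\sqrt N}+\frac{a^2}3.$$

Here $u/(na_0)=(s+\eta)\tau/2$ and $a_0s^2\le s\tau$. Also $4+2\log l\le10\sqrt u/\eta$ and $a^2\le9u/(\eta^2n)$. Hence

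$$v(g_{k_0})\le(s+9\eta)\tau+C\eta^{-2}(n^{-1/2}+u/n).$$

By (13) and (14),

$$s\le\|\bar f\|_2+\|h\|_2+\|g-g_{k_0}\|_2\le\sigma(\lambda)+C\sqrt{S/N}+CS/\sqrt{N\eta u}.$$

Multiply by $\tau$ and use $2\tau\sqrt{S/N}\le\tau^2+S/N$. The result is

$$v(g_{k_0})\le(\sigma(\lambda)+9\eta)\tau+\frac C{\eta^2}\Big(\frac SN+\frac1{\sqrt n}+\frac un\Big).\tag{16}$$

*The third group.* This group is empty if all the $h$ vanish. Otherwise apply Theorem B to the functions $|h|$, with $3N$ in place of $N$. By (14), $S'\le CS$. Put

$$q(G)=\prod_i\frac{(3eN\lambda(i))^{G(i)}}{G(i)!}.$$

The members of $\mathcal G$ are nonzero, because $q(0)=1$. Let $\mathcal G^+$ consist of all sums of one or more members of $\mathcal G$, repetitions allowed. Since $q(G+G')\le q(G)q(G')$, the sum of $q$ over $\mathcal G^+$ is at most $\sum_{k\ge1}2^{-k}=1$. For each $G\in\mathcal G^+$ with $\#G\le N$, give weight $q(G)/4$ to the probability $(N\lambda+G)/(N+\#G)$.

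If $G\le nd_n$, this alternative has likelihood ratio

$$\Big(1+\frac{\#G}N\Big)^{-n}\prod_{k\le n}\Big(1+\frac{G(x_k)}{N\lambda(x_k)}\Big)\ge e^{-\#G}\prod_i\Big(\frac{G(i)}{N\lambda(i)}\Big)^{G(i)}\ge\frac{3^{\#G}}{q(G)}.$$

So (11) forces $3^{\#G}\le4e^u$, and $\#G\le3u$. Now subtract members of $\mathcal G$ from the multiset $nd_n$, one after another, for as long as possible. At most $3u$ observations are removed. By Theorem B, the sum of $|h|$ over those that remain is at most $CS$. With (14), this gives

$$v(h)\le d_n(|h|)+\lambda(|h|)\le C(S/N+u/n).\tag{17}$$

Add (15), (16) and (17), take the supremum over $\bar f$, and replace $\eta$ by $\eta/9$. □

The next lemma removes the assumption of finite support and takes care of measurability.

**LEMMA 6.** *For each $N$ there is a kernel $K$ such that (12) holds whenever $N/2<n\le N$, $\lambda^\infty(x)>0$, $u\ge1$, $B_K(\lambda,x)\le e^u$ and $0<\eta\le1$.*

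PROOF. Enumerate the finitely supported probabilities $\lambda^\circ$ with rational masses. For each, let $A$ be its support, and let $T:I\to A$ fix $A$ and send all other points to $\min A$. Fix also the $\lambda_m$ and $p_m$ which Lemma 5 provides for $\lambda^\circ$.

Given $\lambda$, take the first $\lambda^\circ$ for which

$$\lambda(A^c)\le1/N,\qquad\lambda T^{-1}\le(1+1/N)\lambda^\circ.$$

One exists: let $A$ be a large finite part of the support of $\lambda$, and approximate $\lambda T^{-1}$ by rationals. The choice is a Borel function of $\lambda$. Let $K(\lambda)$ give mass $p_m$ to the tilt of $\lambda$ by $\log(\lambda_m/\lambda^\circ)\circ T$. Give the remaining mass, which is at least $\frac14$, to the tilt of $\lambda$ by the indicator of $A^c$.

The first kind of tilt has normalizing constant at most $1+1/N$. So (11) holds for $\lambda^\circ$ and the string $(Tx_1,\dots,Tx_n)$, with $u+1$ in place of $u$. If $y$ observations fall outside $A$, the last tilt shows that

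$$e^u\ge\tfrac14e^y\big(1+(e-1)/N\big)^{-n}\ge e^{y-4}.$$

The variation distance $\sup_{Q\subset I}|\lambda(Q)-\lambda^\circ(Q)|$ is at most $2/N$. Consequently

$$\|d_n-\lambda\|\le\|d_nT^{-1}-\lambda^\circ\|+\frac{u+4}n+\frac2N.$$

Also $\sigma(\lambda^\circ)^2\le\sigma(\lambda)^2+6/N$, and coupling the two samples gives $r_N(\lambda^\circ)\le r_N(\lambda)+4/N$. Apply Lemma 5 to $\lambda^\circ$. The additional terms are at most $C\eta^{-2}(n^{-1/2}+u/n)$. □

PROOF OF PROPOSITION 3. In Lemma 4, let $K_{N,2}$ be the kernel of Lemma 6. Put $u(\lambda)=\log(e+B_{K_{N,2}}(\lambda,x))$. By Jensen's inequality, the posterior mean of $u$ is at most $L_n+1$. Next, $r_N(\lambda)\le r_n(\lambda)$, because $d_N$ is the average of the empirical distributions of its subsamples of size $n$. Integrate (12) against the posterior, using the Cauchy–Schwarz inequality on the first term. □

PROOF OF THE COROLLARY. (a) The risk $R_n(\theta)$ is at most $r_n(\theta)$ plus the expectation of the left side of (4). The uniform bound follows with $\eta=1$; it is trivial if $L_n>n$. The function $\sigma$ is bounded and continuous, and $\mu$ is consistent, so $E_\theta\bar\sigma_n\to\sigma(\theta)$. Divide by $\delta_n$, let $n\to\infty$, and then let $\eta\to0$.

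(b) By convexity, $R_n(\theta)\ge E_\theta\|\hat\theta_n-\theta\|$. Choose a countable subclass of $\mathcal F$ which is dense for pointwise convergence. It has the same $\sigma(\theta)$ for every $\theta$. Apply Proposition 1 to each of its nonconstant members, and intersect the residual sets. This proves the second assertion.

The first holds for any estimator, by a standard argument. Fix $\lambda$. Let $Y_1,\dots,Y_{2n}$ be a sample from $\lambda$, and let $\theta$ be its empirical distribution. Generate the data by drawing $n$ indices at random with replacement. Given the indices, select $n$ which were not drawn, and condition on the $Y$'s at all the others. The data are now fixed, and $\theta$ is a fixed measure plus $d'/2$, where $d'$ is the empirical distribution of a fresh sample of size $n$ from $\lambda$. For any fixed $z$,

$$r_n(\lambda)\le E\|d'-z\|+\|z-\lambda\|\le2E\|d'-z\|.$$

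So the average risk is at least $r_n(\lambda)/4$. □

## 6. Hellinger and variation distance.

In these distances there is no uniform rate, but the repaired posterior adapts to the tail of $\theta$. Let $V_n$ be the number of distinct values in the data, and put

$$H(\lambda,\lambda')^2=\sum_i\Big(\sqrt{\lambda(i)}-\sqrt{\lambda'(i)}\Big)^2,\qquad\Phi_n(\lambda)=\sum_i\min\Big\{\lambda(i),\sqrt{\lambda(i)/n}\Big\}.$$

Up to constant factors and a term of order $n^{-1/2}$, $\Phi_n(\theta)$ is the risk of $d_n$ itself in variation distance (Berend and Kontorovich, 2013).

**LEMMA 7.** *Let $K(\lambda)=D(N\lambda)$. If $N/2<n\le N$ and $\lambda^\infty(x)>0$, then*

$$\log B_K(\lambda,x)\ge nH(\lambda,d_n)^2/32-V_n.$$

PROOF. Sums run over the support of $\lambda$. Put

$$m_i=(n_i-1)^+,\qquad z_i=\frac{m_i}{N\lambda(i)},\qquad z=\frac nN,\qquad\psi(y)=\int_0^y\log(1+t)\,dt.$$

Take logarithms in Lemma 1 and compare sums with integrals. Since $N\sum_i\lambda(i)(z_i-z)=-V_n$,

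$$\begin{aligned}\log B_K&\ge N\sum_i\lambda(i)[\psi(z_i)-\psi(z)]\\&=N\sum_i\lambda(i)[\psi(z_i)-\psi(z)-\psi'(z)(z_i-z)]-V_n\log(1+z).\end{aligned}$$

With $p=1+z_i$ and $q=1+z$, the last bracket is

$$p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2\ge(\sqrt{z_i}-\sqrt z)^2/16.$$

The second inequality holds because $z>\frac12$ makes $\sqrt p+\sqrt q\le4(\sqrt{z_i}+\sqrt z)$. Therefore

$$\log B_K\ge\frac1{16}\sum_i\Big(\sqrt{m_i}-\sqrt{n\lambda(i)}\Big)^2-V_n\log2.$$

Finally, $\sum_i(\sqrt{n_i}-\sqrt{m_i})^2\le V_n$, so the displayed sum is at least $nH(\lambda,d_n)^2/2-V_n$. □

**PROPOSITION 4.** *The prior $\nu$ in Propositions 2 and 3 can be chosen so that also, for all $n$ and all data,*

$$\int H(\lambda,d_n)^2\mu^{(n)}(d\lambda)\le32(V_n+L_n)/n.\tag{18}$$

*Suppose $\mathcal F$ is the class of all indicator functions, so that $\|\cdot\|$ gives variation distance. Then for all $\theta$ and $n$,*

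$$R_n(\theta)\le C\Big(\Phi_n(\theta)+\sqrt{L_n/n}\Big).$$

*If moreover $\sum_i\sqrt{\theta(i)}<\infty$, then $\limsup R_n(\theta)/\delta_n\le\sigma(\theta)$.*

PROOF. Take $K_{N,3}(\lambda)=D(N\lambda)$ in Lemma 4. Then (18) follows from Lemma 7 and Jensen's inequality.

For variation distance, $r_n(\lambda)=\frac12\sum_iE_\lambda|d_n(i)-\lambda(i)|\le\Phi_n(\lambda)$. Each $d_n(i)$ is zero or at least $1/n$, so

$$\Phi_n(d_n)=\sum_i\sqrt{d_n(i)/n}\ge V_n/n.$$

Separating the $i$ with $\lambda(i)\le4d_n(i)$ from the others gives

$$\Phi_n(\lambda)\le2\Phi_n(d_n)+4H(\lambda,d_n)^2.$$

By (18), $\bar r_n\le130\,\Phi_n(d_n)+128L_n/n$. The function $\Phi_n$ is concave, so $E_\theta\Phi_n(d_n)\le\Phi_n(\theta)$. Substitute in (4), and argue as in part (a) of the Corollary. For the last assertion, use $\Phi_n(\theta)\le n^{-1/2}\sum_i\sqrt{\theta(i)}$. □

REMARK. The kernels behind (3) and (18) are explicit. The one behind (4) is not, since Theorems A and B assert only existence. The results concern countable sample spaces, and no claim is made about continuous data.

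## REFERENCES

[1] BEDNORZ, W. and MARTYNEK, R. (2022). The suprema of infinitely divisible processes. *Ann. Probab.* **50** 397–417.

[2] BEREND, D. and KONTOROVICH, A. (2013). A sharp estimate of the binomial mean absolute deviation with applications. *Statist. Probab. Lett.* **83** 1254–1259.

[3] DIACONIS, P. and FREEDMAN, D. (1990). On the uniform consistency of Bayes estimates for multinomial probabilities. *Ann. Statist.* **18** 1317–1327.

[4] DOOB, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*. CNRS, Paris.

[5] FREEDMAN, D. (1963). On the asymptotic behavior of Bayes estimates in the discrete case. *Ann. Math. Statist.* **34** 1386–1403.

[6] FREEDMAN, D. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* **36** 454–456.

[7] FREEDMAN, D. and DIACONIS, P. (1983). On inconsistent Bayes estimates in the discrete case. *Ann. Statist.* **11** 1109–1118.

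[8] GHOSAL, S., GHOSH, J. K. and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

[9] HANNAN, E. J. and QUINN, B. G. (1979). The determination of the order of an autoregression. *J. Roy. Statist. Soc. Ser. B* **41** 190–195.

[10] LEONARD, T. (1973). A Bayesian method for histograms. *Biometrika* **60** 297–308.

[11] LEVIN, L. A. (1976). Uniform tests of randomness. *Soviet Math. Dokl.* **17** 337–340.

[12] LINERO, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

[13] PARK, J. and PHAM, H. T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. of Math.* **199** 1293–1321. arXiv:2204.10309.

[14] ROBBINS, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* **41** 1397–1409.

[15] SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. verw. Gebiete* **4** 10–26.

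[16] TALAGRAND, M. (2021). *Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems*, 2nd ed. Springer, Cham.

[17] VAN DER PAS, S. and GRÜNWALD, P. (2018). Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. *Statist. Sinica* **28** 229–253.

[18] YANG, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* **92** 937–950.
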